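\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LCP}{\mathrm{LCP}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{center}
{\bf \large Karamardian Matrices: A Complete Characterization\\ for $Z$-Matrices and $Z$-Transformations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a real square matrix $A$, let $K$ be the cone of nonnegative vectors in its range. The matrix is called Karamardian if $K\neq\{0\}$ and the hypothesis of Karamardian's existence theorem holds for the linear complementarity problem over $K$. Sivakumar, Sushmitha and Wendler proved that if $A$ is a range monotone $Z$-matrix with $K\neq\{0\}$, then its group inverse $A^{\#}$ is Karamardian. We show that a $Z$-matrix is itself Karamardian if, and only if, it is range monotone and $K\neq\{0\}$, and that all complementarity problems over $K$, for $A$ and for $A^{\#}$, then have exactly one solution. The characterization holds for $Z$-transformations on every proper cone. Unique solvability also holds, without the $Z$-property, for all weakly diagonally dominant matrices with nonnegative diagonal. Two open questions on $P_{\#}$-matrices are settled. Every $M$-matrix with ``property $c$'' is a $P_{\#}$-matrix. A $P_{\#}$-matrix with $K\neq\{0\}$ need not be Karamardian, and we determine the ranges for which it must be.
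\end{abstract}

{\bf AMS Subject Classification:} 15A09, 15B48, 90C33

{\bf Keywords:} Linear complementarity problem; Karamardian matrix; $P_{\#}$-matrix; $Z$-transformation; $H$-matrix; group inverse; range monotonicity.

\section{Introduction and Motivation}
All matrices below are real, and inequalities between vectors or matrices are entrywise. We write $e^j$ for the $j$th unit vector and $x*y$ for the entrywise product. The range and the null space of $A\in\R^{n\times n}$ are $R(A)$ and $N(A)$, and $\tau(A)$ is the least real part of an eigenvalue of $A$.

Let $K\subseteq\R^n$ be a closed convex cone, with dual $K^*=\{y: x^Ty\geq0 \text{ for all } x\in K\}$. Given $q\in\R^n$, the {\it linear complementarity problem} $\LCP(A,K,q)$ asks for a vector $x$ with
$$x\in K,\qquad Ax+q\in K^*,\qquad x^T(Ax+q)=0.$$
For $K=\R^n_+$ we write $\LCP(A,q)$. The matrix $A$ is a {\it $Q$-matrix} if $\LCP(A,q)$ is solvable for every $q$, and a {\it $P$-matrix} if its principal minors are positive. The $P$-property is equivalent to the implication $x*Ax\leq0\Rightarrow x=0$, and also to the unique solvability of $\LCP(A,q)$ for every $q$. It passes to $A^{-1}$. See \cite{cps} for these facts.

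A {\it $Z$-matrix} is a matrix with nonpositive off-diagonal entries, and an {\it $M$-matrix} is a $Z$-matrix with $\tau(A)\geq0$. The following classical theorem is the model for our work.

\begin{thm}[{\cite{bp,cps}}]\label{classical}
For a $Z$-matrix $A$, the following statements are equivalent:\\
$(a)$ $A$ is a $Q$-matrix.\\
$(b)$ $A$ is a $P$-matrix.\\
$(c)$ $A$ is an invertible $M$-matrix, i.e., $\tau(A)>0$.\\
$(d)$ $A$ is invertible and $A^{-1}\geq0$.
\end{thm}

To discuss singular matrices we need some more terminology \cite{big}. The {\it index} $\ind(A)$ is the least $\nu\geq0$ with $R(A^{\nu})=R(A^{\nu+1})$. One has $\ind(A)\leq m$ exactly when $R(A^m)\cap N(A)=\{0\}$. If $\ind(A)\leq1$, the {\it group inverse} $A^{\#}$ is the matrix that inverts $A$ on $R(A)$ and vanishes on $N(A)$. It is a polynomial in $A$, and $R(A^{\#})=R(A)$. The matrix $A$ is {\it range monotone} if $x\in R(A)$ and $Ax\geq0$ imply $x\geq0$. An $M$-matrix has {\it ``property $c$''} if it equals $s(I-B)$ for some $s>0$ and some $B\geq0$ whose powers converge.

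\begin{thm}[{\cite{pl}; see also \cite[Chapter 6]{bp}}]\label{plem}
For a $Z$-matrix $A$, the following statements are equivalent:\\
$(a)$ $A$ is range monotone.\\
$(b)$ $A$ is an $M$-matrix with ``property $c$.''\\
$(c)$ $A$ is an $M$-matrix and $A^{\#}$ exists.
\end{thm}

Theorem \ref{plem} is the singular counterpart of items $(c)$ and $(d)$ of Theorem \ref{classical}. A counterpart of $(b)$ was introduced in \cite{rks}: $A$ is a {\it $P_{\#}$-matrix} if $x\in R(A)$ and $x*Ax\leq0$ imply $x=0$. If this is required only for $x\geq0$, then $A$ is {\it strictly range semimonotone}. Jeyaraman and Sivakumar \cite{js} showed that a $Z$-matrix with the $P_{\#}$-property is range monotone. They obtained the converse for symmetric matrices and for order at most three, and asked whether it always holds.

A counterpart of $(a)$ was proposed by Sivakumar, Sushmitha and Wendler \cite{ssw}. Put $K=\R^n_+\cap R(A)$. They call $A$ {\it Karamardian} if $K\neq\{0\}$ and, for some $d\in\inte(K^*)$, zero is the only solution of $\LCP(A,K,0)$ and of $\LCP(A,K,d)$. (A different restriction of the complementarity problem to $R(A)$ is studied in \cite{sst}.) Their main results on $Z$-matrices are as follows.

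\begin{thm}[{\cite[Theorems 3.17, 3.23 and 3.13]{ssw}}]\label{old}
Let $A$ be a $Z$-matrix with $K\neq\{0\}$.\\
$(a)$ If $A$ is range monotone, then $A^{\#}$ is Karamardian.\\
$(b)$ If $A$ is range monotone and symmetric, and $Ax\geq0$ for some $x>0$, then $A$ is Karamardian.\\
$(c)$ If $A$ is a $3\times3$ upper triangular Karamardian matrix with nonnegative diagonal, then $A$ is range monotone.
\end{thm}

They conjectured that $(c)$ holds in every order, and asked whether every $P_{\#}$-matrix with $K\neq\{0\}$ is Karamardian \cite[Remark 3.26]{ssw}.

Our main result, Theorem \ref{main}, is the full singular analogue of Theorem \ref{classical}:
\begin{quote}
{\it For a $Z$-matrix $A$ with $K\neq\{0\}$, the Karamardian property, the $P_{\#}$-property and range monotonicity are equivalent. When they hold, $\LCP(A,K,q)$ and $\LCP(A^{\#},K,q)$ have exactly one solution for every $q$.}
\end{quote}
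This strengthens the conclusion of Theorem \ref{old}$(a)$ and removes all the extra hypotheses in $(b)$ and $(c)$. It contradicts an example in \cite[Remark 3.15]{ssw}. That example is incorrect, as we explain in Remark \ref{correction}.

The article is organized as follows. Section \ref{secP} characterizes the $P_{\#}$-matrices among the possibly singular $H$-matrices with nonnegative diagonal (Theorem \ref{Hthm}), which answers the question of \cite{js}. Subsection \ref{secprelim} collects facts about cones. In Subsection \ref{secmono} we characterize the Karamardian property for $Z$-transformations on any proper cone (Theorem \ref{cone}), prove the main result, and determine the cones on which Theorem \ref{old}$(a)$ is valid (Theorem \ref{subdual}). Subsection \ref{secdom} replaces the $Z$-property by diagonal dominance (Theorem \ref{dom}). Subsection \ref{secclass} answers the question of \cite{ssw} in the negative and classifies the ranges for which the answer is affirmative (Theorem \ref{ranges}).

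\section{$P_{\#}$-Matrices}\label{secP}
A $P_{\#}$-matrix has a group inverse, since any $x\in R(A)\cap N(A)$ satisfies $x*Ax=0$. We first show that, for block triangular matrices with $P_{\#}$ diagonal blocks, this is the only obstruction.

\begin{lem}\label{block}
Let $A$ be block upper triangular, with diagonal blocks $A_{11},\dots,A_{kk}$ that are $P_{\#}$-matrices. If $A^{\#}$ exists, then $A$ is a $P_{\#}$-matrix.
\end{lem}
\begin{proof}
Write $AA^{\#}=f(A)$, where $f$ is a polynomial with $f(0)=0$. Suppose that $0\neq x\in R(A)$ and $x*Ax\leq0$. Let $x^j$ be the last nonzero block of $x$. The $j$th block of the equation $x=f(A)x$ reads $x^j=f(A_{jj})x^j$, so $x^j\in R(A_{jj})$. The $j$th block of $Ax$ is $A_{jj}x^j$, so $x^j*A_{jj}x^j\leq0$. Hence $x^j=0$, a contradiction.
\end{proof}

The {\it comparison matrix} $\cM(A)$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. As in \cite{bru}, $A$ is a {\it general $H$-matrix} if $\cM(A)$ is an $M$-matrix, possibly singular. This property is inherited by principal submatrices. A {\it signature matrix} is a diagonal matrix with diagonal entries $\pm1$.

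We regard every $1\times1$ matrix as irreducible. By the Perron--Frobenius theorem, if $M$ is an irreducible $M$-matrix, then $\tau(M)$ is a simple eigenvalue with positive left and right eigenvectors. The next lemma is a form of the classical equality case for diagonal dominance \cite{taussky}.

\begin{lem}\label{dich}
Let $A$ be an irreducible general $H$-matrix with nonnegative diagonal, and let $M=\cM(A)$. Then either $A$ is a $P$-matrix, or $M$ is singular and $A=\Sigma M\Sigma$ for a signature matrix $\Sigma$.
\end{lem}
\begin{proof}
Suppose that $x\neq0$ and $x*Ax\leq0$. Let $|x|$ be the vector with entries $|x_i|$. For every $i$,
\begin{equation}\label{comp}
|x_i|\,(M|x|)_i\leq x_i(Ax)_i\leq0.
\end{equation}
If $x_i=0$, then $(M|x|)_i\leq0$ because $M$ is a $Z$-matrix. Thus $M|x|\leq0$. For a positive left eigenvector $w$ of $M$ we have $w^TM|x|=\tau(M)w^T|x|\geq0$. It follows that $M|x|=0$ and $\tau(M)=0$, and hence $|x|>0$. Equality now holds in \eqref{comp}, which means that $a_{ij}x_ix_j=-|a_{ij}||x_i||x_j|$ for $i\neq j$. Take $\Sigma=\mathrm{diag}(x_i/|x_i|)$.
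\end{proof}

Matrices of the second kind have a property stronger than $P_{\#}$. The first alternative below is related to the theorem of Bierkens and Ran \cite{br} that suitable nonnegative rank one perturbations of a singular irreducible $M$-matrix are $P$-matrices. The second alternative will be used for the group inverse.

\begin{lem}\label{maxpr}
Let $B=\Sigma M\Sigma$, where $M$ is a singular irreducible $M$-matrix and $\Sigma$ is a signature matrix. Let $y\in R(B)$ and $b\in N(B^T)$. If
$$y*(By+b)\leq0\qquad\text{or}\qquad (y+b)*By\leq0,$$
then $y=0$. In particular, $B$ is a $P_{\#}$-matrix.
\end{lem}
\begin{proof}
Replacing $y,b$ by $\Sigma y,\Sigma b$, we may assume that $B=M$. Choose $v,w>0$ with $Mv=0$ and $M^Tw=0$. Then $b$ is a multiple of $w$. Replacing $y,b$ by $-y,-b$ if necessary, we may assume that $b\geq0$.

Suppose that $y\neq0$. Since $w^Ty=0$, the vector $y$ has entries of both signs. So $\gamma=\max_i y_i/v_i$ is positive, and $S=\{i:y_i=\gamma v_i\}$ is a nonempty proper set of indices. For $i\in S$,
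$$(My)_i=(M(y-\gamma v))_i=\sum_{j\notin S}m_{ij}(y_j-\gamma v_j).$$
Each term is nonnegative, and by irreducibility some term is positive for some $i\in S$. For this $i$ we have $y_i>0$, $(My)_i>0$ and $b_i\geq0$. Both of the assumed inequalities therefore fail.
\end{proof}

\begin{thm}\label{Hthm}
A general $H$-matrix with nonnegative diagonal is a $P_{\#}$-matrix if, and only if, its group inverse exists.
\end{thm}
\begin{proof}
Necessity was noted above. For sufficiency, apply a permutation similarity to make the matrix block upper triangular with irreducible diagonal blocks. These blocks are $P_{\#}$-matrices by Lemmas \ref{dich} and \ref{maxpr}, and Lemma \ref{block} applies.
\end{proof}

An $M$-matrix has nonnegative diagonal and equals its comparison matrix. Theorem \ref{plem} therefore gives the answer to the question of \cite{js}, repeated in \cite[Remark 2.11]{ssw}.

\begin{cor}\label{propc}
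Every $M$-matrix with ``property $c$'' is a $P_{\#}$-matrix.
\end{cor}

\begin{rem}
Corollary \ref{propc} also justifies the nonsymmetric bordering construction left open in \cite[Remark 2.17]{ssw}. Let $A$ be an invertible $M$-matrix, let $u,v\leq0$, and put
$$B=\begin{pmatrix}A&u\\ v^T&v^TA^{-1}u\end{pmatrix}.$$
Adding $\varepsilon>0$ to the last diagonal entry gives a $Z$-matrix whose inverse is nonnegative, by the Schur complement formula. So $B$ is an $M$-matrix. Its right and left null spaces are spanned by the vectors with blocks $(-A^{-1}u,1)$ and $(-(A^T)^{-1}v,1)$. Their inner product is positive, so $B^{\#}$ exists. Hence $B$ is a $P_{\#}$-matrix.
\end{rem}

\section{Karamardian Matrices}

\subsection{Definitions and Preliminary Results}\label{secprelim}
A {\it proper cone} is a closed, convex, pointed cone with nonempty interior. The dual of a proper cone is proper. For any closed convex cone $K$, one has $d\in\inte(K^*)$ exactly when $d^Tx>0$ for all nonzero $x\in K$.

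\begin{defn}
Let $C\subseteq\R^n$ be a proper cone, let $A\in\R^{n\times n}$ and put $K=C\cap R(A)$.\\
$(a)$ $A$ is a {\it $Z$-transformation on $C$} if $x\in C$, $y\in C^*$ and $x^Ty=0$ imply $y^TAx\leq0$.\\
$(b)$ $A$ is {\it range monotone on $C$} if $x\in R(A)$ and $Ax\in C$ imply $x\in C$.\\
$(c)$ $A$ is {\it Karamardian on $C$} if $K\neq\{0\}$ and, for some $d\in\inte(K^*)$, zero is the only solution of $\LCP(A,K,td)$ for $t=0,1$.
\end{defn}

For $C=\R^n_+$ these are the notions of the introduction. The definitions, and the two theorems quoted next, apply in any finite dimensional real inner product space.

\begin{thm}[{\cite[Theorems 3 and 6]{sv}}]\label{SV}
$A$ is a $Z$-transformation on a proper cone $C$ if, and only if, $e^{-tA}C\subseteq C$ for all $t\geq0$. In that case $\tau(A)$ is an eigenvalue of $A$ with an eigenvector in $C$.
\end{thm}

If $A$ is a $Z$-transformation on $C$, then $A^T$ is one on $C^*$, so $A^T$ has an eigenvector in $C^*$ for $\tau(A)$. Moreover, the formula $(A+sI)^{-1}=\int_0^\infty e^{-st}e^{-tA}\,dt$ shows that
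\begin{equation}\label{resolvent}
(A+sI)^{-1}C\subseteq C\qquad\text{whenever } s>-\tau(A).
\end{equation}

\begin{thm}[{\cite{kar}}]\label{karthm}
Let $K$ be a proper cone and $d\in\inte(K^*)$. If $\LCP(A,K,0)$ and $\LCP(A,K,d)$ have no nonzero solution, then $\LCP(A,K,q)$ is solvable for every $q$.
\end{thm}

\begin{rem}\label{span}
Let $K\neq\{0\}$ be a closed convex pointed cone, possibly with empty interior. Then $K$ is proper in $V=K-K$, and its dual in $V$ is $K'=K^*\cap V$. Let $\Pi$ be the orthogonal projection onto $V$. Then $y\in K^*$ if and only if $\Pi y\in K'$, and the same holds for the interiors of $K^*$ in $\R^n$ and of $K'$ in $V$. So $\LCP(A,K,q)$ has the same solutions as the problem $\LCP(\Pi A|_V,K,\Pi q)$ in $V$. In particular, Theorem \ref{karthm} holds for such cones.
\end{rem}

\begin{rem}\label{gens}
Suppose that $K=G\R^k_+$, where $G$ has linearly independent columns. Then $y\in K^*$ means $G^Ty\geq0$, and $y\in\inte(K^*)$ means $G^Ty>0$. Hence $G\xi$ solves $\LCP(A,K,q)$ if, and only if, $\xi$ solves $\LCP(G^TAG,G^Tq)$.
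\end{rem}

\subsection{$Z$-Transformations and Range Monotonicity}\label{secmono}
We begin with a result for arbitrary cones, in which the range of $A$ may be replaced by the range of any power of $A$. The case $m=0$ is due to Gowda and Tao \cite{gt}. No novelty is claimed for the equivalence of $(a)$ and $(c)$; see \cite{pl,np} for the orthant and \cite{st} for monotonicity results on general cones. The new content is that $(d)$ and $(e)$ detect both the sign of $\tau(A)$ and the index of $A$.

\begin{thm}\label{cone}
Let $A$ be a $Z$-transformation on a proper cone $C$. Let $m\geq0$ be an integer and $K=C\cap R(A^m)$. The following statements are equivalent:\\
$(a)$ $\tau(A)\geq0$ and $\ind(A)\leq m$.\\
$(b)$ No eigenvector of $A$ in $K$ has a nonpositive eigenvalue.\\
$(c)$ If $x\in R(A^m)$ and $Ax\in C$, then $x\in C$.\\
$(d)$ For some $d\in\inte(K^*)$, zero is the only solution of $\LCP(A,K,td)$ for $t=0,1$.\\
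$(e)$ $\LCP(A,K,q)$ has a solution for every $q$.\\
In particular, $A$ is Karamardian on $C$ if, and only if, it is range monotone on $C$ and $C\cap R(A)\neq\{0\}$.
\end{thm}
\begin{proof}
$(a)\Rightarrow(b)$: There is no negative eigenvalue, and $R(A^m)\cap N(A)=\{0\}$.

$(b)\Rightarrow(a)$: By Theorem \ref{SV}, $\tau(A)$ has an eigenvector in $C$. If $\tau(A)<0$, this vector lies in $R(A^m)$, contrary to $(b)$. So $\tau(A)\geq0$. Suppose that $\nu=\ind(A)>m$. We use a standard resolvent argument from Perron--Frobenius theory. Let $E$ be the projection onto $N(A^{\nu})$ along $R(A^{\nu})$. For $\varepsilon>0$,
\begin{equation}\label{laurent}
(A+\varepsilon I)^{-1}=(A+\varepsilon I)^{-1}(I-E)+\sum_{j=0}^{\nu-1}\varepsilon^{-j-1}(-A)^jE,
\end{equation}
and the first term on the right stays bounded as $\varepsilon\downarrow0$. So the nonzero matrix $F=(-A)^{\nu-1}E$ is the limit of $\varepsilon^{\nu}(A+\varepsilon I)^{-1}$, and $FC\subseteq C$ by \eqref{resolvent}. Since $C$ spans $\R^n$, there is $z\in C$ with $x=Fz\neq0$. Then $x\in C\cap R(A^{\nu-1})\subseteq K$ and $Ax=0$, again contrary to $(b)$.

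$(c)\Rightarrow(b)$: If $x\in K$ and $Ax=\lambda x$ with $\lambda\leq0$, then $A(-x)\in C$. Hence $-x\in C$, and so $x=0$.

If $K=\{0\}$, then $(b)$, $(d)$ and $(e)$ hold trivially, and so $(a)$ holds. For $x$ as in $(c)$ we then have $Ax\in K=\{0\}$, whence $x=0$. Thus all five statements are true in this case.

Assume from now on that $K\neq\{0\}$, and let $V$ and $K'$ be as in Remark \ref{span}. For $t\geq0$, the map $e^{-tA}$ preserves both $C$ and $R(A^m)$, so it preserves $K$ and $V$. Differentiating at $t=0$ gives $AV\subseteq V$. By Theorem \ref{SV}, the restriction $B=A|_V$ is a $Z$-transformation on the proper cone $K$ of $V$, and
$$(b)\iff\tau(B)>0.$$
By Remark \ref{span}, it suffices to consider $(d)$ and $(e)$ for $B$ in the space $V$. Let $B^T$ be the adjoint of $B$ in $V$. If $x$ solves $\LCP(B,K,q)$, the $Z$-property applied to $x$ and $Bx+q$ gives
\begin{equation}\label{energy}
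\|Bx\|^2+x^TB^Tq\leq0.
\end{equation}
(This estimate is also used in the proof of \cite[Theorem 3.23]{ssw}.)

$(b)\Rightarrow(c)$: By \eqref{resolvent}, $B^{-1}K\subseteq K$. If $x\in R(A^m)$ and $Ax\in C$, then $Ax\in K$, so $x'=B^{-1}Ax$ lies in $K$. Since $(a)$ holds, $x-x'\in R(A^m)\cap N(A)=\{0\}$.

$(b)\Rightarrow(d)$: Take $p$ in the interior of $K'$ and put $d=(B^T)^{-1}p$. For nonzero $x\in K$ we have $d^Tx=p^TB^{-1}x>0$, so $d$ is interior to $K'$. With $q=td$, inequality \eqref{energy} becomes $\|Bx\|^2+t\,p^Tx\leq0$. Hence $Bx=0$ and $x=0$.

$(d)\Rightarrow(e)$: This is Theorem \ref{karthm}.

$(e)\Rightarrow(b)$: Suppose that $\tau(B)=-\lambda\leq0$. Choose a nonzero $u\in K'$ with $B^Tu=-\lambda u$, and let $x$ solve $\LCP(B,K,-u)$. Now \eqref{energy} reads $\|Bx\|^2+\lambda u^Tx\leq0$, so $Bx=0$. Then $-u=Bx-u\in K'$, which is impossible because $K'$ is pointed.

The last assertion is the case $m=1$.
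\end{proof}

Theorem \ref{cone} applies, for example, to the singular Lyapunov and Stein transformations on the positive semidefinite cone, whose range monotonicity is studied in \cite{ems,gowda}. On the orthant much more is true, and we come to the main result.

\begin{thm}\label{main}
Let $A$ be a $Z$-matrix and $K=\R^n_+\cap R(A)$. The following statements are equivalent:\\
$(a)$ $A$ is range monotone.\\
$(b)$ $A$ is a $P_{\#}$-matrix.\\
$(c)$ $A$ is strictly range semimonotone.\\
$(d)$ If $x\in K$ and $Ax\leq0$, then $x=0$.\\
$(e)$ $\LCP(A,K,q)$ has a solution for every $q$.\\
$(f)$ $\LCP(A,K,q)$ has exactly one solution for every $q$.\\
$(g)$ $A^{\#}$ exists and $\LCP(A^{\#},K,q)$ has exactly one solution for every $q$.\\
If $K\neq\{0\}$, they are also equivalent to:\\
$(h)$ $A$ is Karamardian.\\
In that case $A^{\#}$ is Karamardian too, and every $d\in\inte(K^*)$ may be used in the definition, for both matrices.
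\end{thm}
\begin{proof}
We use Theorem \ref{cone} with $C=\R^n_+$ and $m=1$. It gives $(a)\Leftrightarrow(e)$ and, when $K\neq\{0\}$, $(a)\Leftrightarrow(h)$. Theorem \ref{plem} and Corollary \ref{propc} give $(a)\Rightarrow(b)$. The implications $(b)\Rightarrow(c)\Rightarrow(d)$ and $(f)\Rightarrow(e)$ are immediate. Statement $(d)$ implies item $(b)$ of Theorem \ref{cone}, and hence $(a)$.

$(a)\Rightarrow(f),(g)$: The group inverse exists and $\tau(A)\geq0$. We may assume that $K\neq\{0\}$. Let $E=I-AA^{\#}$, so that $R(A)=N(E)$. By \eqref{laurent} and \eqref{resolvent},
$$E=\lim_{\varepsilon\downarrow0}\varepsilon(A+\varepsilon I)^{-1}\geq0.$$
Therefore a nonnegative vector belongs to $N(E)$ exactly when it is supported in
$$J=\{j: Ee^j=0\}=\{j:e^j\in R(A)\}.$$
Thus $K$ is the face of $\R^n_+$ generated by the vectors $e^j$, $j\in J$. By the proof of Theorem \ref{cone}, its span $V$ is invariant under $A$, and $\tau(A|_V)>0$. The matrix of $A|_V$ is the principal submatrix $A_{JJ}$. This is a $Z$-matrix, and so a $P$-matrix by Theorem \ref{classical}. Since $V\subseteq R(A)$, the matrix $A^{\#}$ acts on $V$ as $A_{JJ}^{-1}$, which is also a $P$-matrix. By Remark \ref{gens}, the problems in $(f)$ and $(g)$ are $\LCP(A_{JJ},q_J)$ and $\LCP(A_{JJ}^{-1},q_J)$. Each has exactly one solution.

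$(g)\Rightarrow(a)$: Suppose that $\tau(A)=-\lambda<0$, and take a nonzero $v\geq0$ with $Av=-\lambda v$. Then $v\in K$ and $A^{\#}v=-v/\lambda$. Both $0$ and $v$ solve $\LCP(A^{\#},K,v/\lambda)$, a contradiction. So $\tau(A)\geq0$, and Theorem \ref{plem} gives $(a)$.

The final assertion follows from $(f)$ and $(g)$, because zero is a solution whenever $q\in K^*$.
\end{proof}

The proof identifies the Karamardian $Z$-matrices explicitly. (For a general study of the nonnegative vectors in the range of a $Z$-matrix, see \cite{hs}.)

\begin{cor}\label{structure}
A $Z$-matrix is Karamardian if, and only if, it is an $M$-matrix with ``property $c$'' that is permutationally similar to
$$\begin{pmatrix}N&F\\0&B\end{pmatrix},$$
where $N$ is invertible, of order at least one, and $B$ may be absent. In particular:\\
$(a)$ An irreducible $Z$-matrix is Karamardian exactly when it is an invertible $M$-matrix.\\
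$(b)$ A symmetric $Z$-matrix is Karamardian exactly when it is positive semidefinite and one of its irreducible diagonal blocks is positive definite.
\end{cor}
\begin{proof}
For necessity take $N=A_{JJ}$ in the preceding proof. Conversely, $e^1$ lies in the range of the displayed matrix, so $K\neq\{0\}$ and Theorem \ref{main} applies. In case $(a)$ the block $B$ must be absent. In case $(b)$ one has $F=0$, and the group inverse always exists.
\end{proof}

\begin{rem}\label{correction}
In \cite[Remark 3.15]{ssw}, the matrix
$$A=-\beta\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix},\qquad\beta>0,$$
is presented as a Karamardian $Z$-matrix that is not range monotone. It is in fact not Karamardian. Here $K=\{(\delta,\eta,\delta)^T:\delta,\eta\geq0\}$, so $d\in\inte(K^*)$ means $d_1+d_3>0$ and $d_2>0$. For any such $d$, the nonzero vector $x=\frac{1}{2\beta}(d_2,\,d_1+d_3,\,d_2)^T$ lies in $K$, and
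$$Ax+d=\tfrac12(d_1-d_3)(1,0,-1)^T$$
is orthogonal to $K$. So $x$ solves $\LCP(A,K,d)$. The verification in \cite{ssw} imposes $Ax+d\geq0$, whereas the definition requires only $Ax+d\in K^*$.
\end{rem}

It is natural to ask whether one may add ``$A^{\#}$ is Karamardian'' to the equivalent statements of Theorem \ref{main}. This would be the literal converse of Theorem \ref{old}$(a)$, and it is false.

\begin{ex}\label{noconverse}
The $Z$-matrix $A$ below has the eigenvalue $-1$, so it is not range monotone:
$$A=\begin{pmatrix}-1&0&0\\-3&-1&0\\-4&-1&0\end{pmatrix},\quad
A^{\#}=\begin{pmatrix}-1&0&0\\3&-1&0\\2&-1&0\end{pmatrix},\quad
G=\begin{pmatrix}1&0\\0&1\\1&1\end{pmatrix}.$$
One has $K=G\R^2_+$ and $G^TA^{\#}G=\left(\begin{smallmatrix}1&-1\\5&-2\end{smallmatrix}\right)$. Take $d=(1,3,0)^T$, so that $G^Td=(1,3)^T>0$. Let $G\xi$ solve $\LCP(A^{\#},K,td)$, where $t\in\{0,1\}$. By Remark \ref{gens}, the vector $\xi\geq0$ is complementary to $\eta\geq0$, where
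$$\eta_1=\xi_1-\xi_2+t,\qquad \eta_2=5\xi_1-2\xi_2+3t=2\eta_1+3\xi_1+t.$$
If $\xi_2>0$, then $\eta_2=0$, so $\eta_1=\xi_1=t=0$, and the first equation gives $\xi_2=0$. Thus $\xi_2=0$, and $\xi_1(\xi_1+t)=0$ gives $\xi=0$. Hence $A^{\#}$ is Karamardian.
\end{ex}

\begin{rem}
The converse does hold for $Z$-matrices with $R(A)=R(A^T)$. Suppose that $A^{\#}$ is Karamardian and $\tau(A)=-\lambda<0$. Take a nonzero $u\geq0$ with $A^Tu=-\lambda u$. Then $u\in K$ and $u^TA^{\#}=-u^T/\lambda$. By Theorem \ref{karthm} and Remark \ref{span}, $\LCP(A^{\#},K,-u)$ has a solution $x$. This gives $0\leq u^T(A^{\#}x-u)=-u^Tx/\lambda-\|u\|^2<0$, which is absurd. So $\tau(A)\geq0$ and $A$ is range monotone.
\end{rem}

Theorem \ref{cone} needs no assumption on the cone. The statement about the group inverse does, and the exact assumption is the following.

\begin{thm}\label{subdual}
For a proper cone $C$, the following statements are equivalent:\\
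$(a)$ $C\subseteq C^*$.\\
$(b)$ Whenever $A$ is a range monotone $Z$-transformation on $C$ with $C\cap R(A)\neq\{0\}$, the group inverse $A^{\#}$ is Karamardian on $C$.
\end{thm}
\begin{proof}
$(a)\Rightarrow(b)$: The group inverse exists by Theorem \ref{cone}, and we can follow the proof of \cite[Theorem 3.17]{ssw}. Let $0\neq x\in K=C\cap R(A)$ and $z=A^{\#}x$. Then $z\in C$ by range monotonicity, and $x\in C^*$, so $x^Tz\geq0$. If $x^Tz=0$, the $Z$-property would give $\|x\|^2=x^TAz\leq0$. Hence $x^TA^{\#}x>0$. So $x^T(A^{\#}x+td)>0$ for all $t\geq0$ and $d\in\inte(K^*)$, and $x$ is not a solution of $\LCP(A^{\#},K,td)$.

$(b)\Rightarrow(a)$: Suppose that $C\not\subseteq C^*$. Then $\inte(C)$ contains a point outside $C^*$. It also meets $\inte(C^*)$, for otherwise a separating hyperplane would give a nonzero $a\in C^*$ with $-a\in C$. By convexity, $\inte(C)$ contains a boundary point $z$ of $C^*$. Choose a nonzero $x\in C$ with $x^Tz=0$, a vector $p\in\inte(C^*)$ with $p^Tz=1$, and $s>0$ so large that $b=sz-x\in C$. Then
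$$A=sI-bp^T$$
is a $Z$-transformation on $C$, and $Az=x$. Its eigenvalues are $s$ and $s-p^Tb=p^Tx>0$. So $A$ is invertible, and it is range monotone on $C$ by Theorem \ref{cone}. But $A^{-1}x=z\in C^*$ and $x^Tz=0$, so $x$ is a nonzero solution of $\LCP(A^{-1},C,0)$.
\end{proof}

\subsection{Diagonally Dominant Matrices}\label{secdom}
We return to the orthant, with $K=\R^n_+\cap R(A)$, and allow off-diagonal entries of either sign. Call $A$ {\it weakly diagonally dominant} if $\cM(A)p\geq0$ for some $p>0$, that is,
$$|a_{ii}|p_i\geq\sum_{j\neq i}|a_{ij}|p_j\qquad\text{for all } i.$$
Such a matrix is a general $H$-matrix. Conversely, every irreducible general $H$-matrix is weakly diagonally dominant: take for $p$ a positive eigenvector of $\cM(A)$. If all the inequalities are strict and the diagonal is positive, then $A$ is a $P$-matrix, and so is Karamardian \cite[Remark 3.29]{ssw}. The next theorem covers the singular matrices on the boundary of that class. For these, $K$ need not be a face of the orthant, or even simplicial.

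\begin{thm}\label{dom}
Let $A$ be weakly diagonally dominant with nonnegative diagonal. Then $A^{\#}$ exists, and each of $\LCP(A,K,q)$ and $\LCP(A^{\#},K,q)$ has exactly one solution for every $q$. In particular, $A$ and $A^{\#}$ are Karamardian if, and only if, $K\neq\{0\}$.
\end{thm}
\begin{proof}
Bring $A$ to block upper triangular form with irreducible diagonal blocks $A_{jj}$, and partition $p$ accordingly. Suppose that $A_{jj}$ is not a $P$-matrix. By Lemma \ref{dich}, there is $w>0$ with $w^T\cM(A_{jj})=0$. Multiplying
$$\cM(A_{jj})p^j\geq\sum_{l\neq j}|A_{jl}|\,p^l$$
by $w^T$, where $|A_{jl}|$ is the entrywise absolute value, we find that $A_{jl}=0$ for all $l\neq j$. All such blocks can therefore be moved to the end. So we may assume that
$$A=\begin{pmatrix}N&F\\0&B\end{pmatrix},$$
where $B$ is a direct sum of matrices of the kind in Lemma \ref{maxpr}. The matrix $N$ is block triangular with $P$-matrices on its diagonal, and so is a $P$-matrix. Either $N$ or $B$ may be absent. If $N$ has order $k$, then $R(A)=\R^k\times R(B)$ and $N(A^T)=\{0\}\times N(B^T)$.

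We claim that, for $y\in R(A)$ and $b\in N(A^T)$,
\begin{equation}\label{strong}
y*(Ay+b)\leq0\ \text{ or }\ (y+b)*Ay\leq0\quad\Longrightarrow\quad y=0.
\end{equation}
Indeed, write $y=(y^1,y^2)$. Lemma \ref{maxpr}, applied to each summand of $B$, gives $y^2=0$. Either inequality then gives $y^1*Ny^1\leq0$, so $y^1=0$. The case $b=0$ shows that $A$ is a $P_{\#}$-matrix, and hence $A^{\#}$ exists.

Let $X$ be $A$ or $A^{\#}$, and let $x,x'$ solve $\LCP(X,K,q)$. Since $K^*=\R^n_++N(A^T)$, there are $c,c'\in N(A^T)$ such that
$$s=Xx+q+c\geq0,\qquad s'=Xx'+q+c'\geq0,\qquad x^Ts=(x')^Ts'=0.$$
Put $z=x-x'\in R(A)$ and $b=c-c'$. Then
$$z*(Xz+b)=(x-x')*(s-s')=-x*s'-x'*s\leq0.$$
If $X=A$, the first alternative of \eqref{strong} gives $z=0$. If $X=A^{\#}$, put $y=A^{\#}z$. Then $z=Ay$ and $(y+b)*Ay\leq0$, so again $z=0$.

Thus no problem has two solutions. If $K\neq\{0\}$, it follows that $X$ is Karamardian, and existence comes from Theorem \ref{karthm} and Remark \ref{span}. If $K=\{0\}$, then zero solves every problem.
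\end{proof}

In view of Theorems \ref{Hthm}, \ref{main} and \ref{dom}, one might expect every group invertible general $H$-matrix with nonnegative diagonal and $K\neq\{0\}$ to be Karamardian. A single positive off-diagonal entry can prevent this.

\begin{ex}\label{three}
Let
$$A=\begin{pmatrix}1&-2&0\\0&1&0\\-1&3&0\end{pmatrix}.$$
It is permutationally similar to a triangular matrix with diagonal $0,1,1$. So it is a group invertible general $H$-matrix, and it is a $P_{\#}$-matrix by Theorem \ref{Hthm}. The vector $x=(1,1,0)^T=A(3,1,0)^T$ lies in $K$, and
$$Ax=(-1,1,2)^T=(0,0,3)^T+(-1,1,-1)^T\in\R^3_++N(A^T)=K^*.$$
As $x^TAx=0$, the matrix $A$ is not Karamardian. Note that $A^T$ is weakly diagonally dominant, with $p=(1,5,1)^T$. So rows cannot be replaced by columns in Theorem \ref{dom}.
\end{ex}

\subsection{The Case of $P_{\#}$-Matrices: Complete Classification of Ranges}\label{secclass}
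Example \ref{three} answers the question in \cite[Remark 3.26]{ssw} in the negative. The answer is known to be affirmative for invertible matrices and for matrices of rank one \cite{ssw}, so the order three is minimal. We now find all the subspaces for which it is affirmative.

\begin{thm}\label{ranges}
Let $L$ be a subspace of $\R^n$ with $K=\R^n_+\cap L\neq\{0\}$. The following statements are equivalent:\\
$(a)$ Every $P_{\#}$-matrix with range $L$ is Karamardian.\\
$(b)$ For every $P_{\#}$-matrix $A$ with range $L$ and every $q$, the problem $\LCP(A,K,q)$ has exactly one solution.\\
$(c)$ $L=\spn\{u^1,\dots,u^k\}\oplus L_0$, where the $u^i$ are nonzero nonnegative vectors with pairwise disjoint supports, every vector of $L_0$ vanishes on these supports, and $L_0\cap\R^n_+=\{0\}$.
\end{thm}
\begin{proof}
$(c)\Rightarrow(b)$: Let $G$ have columns $u^1,\dots,u^k$. Then $K=G\R^k_+$, and by Remark \ref{gens} it suffices to show that $G^TAG$ is a $P$-matrix. Let $\xi*G^TAG\xi\leq0$ and $x=G\xi$. Since $Ax\in L$, we may write $Ax=G\eta+z$ with $z\in L_0$. Then $(G^TAG\xi)_i=\|u^i\|^2\eta_i$, so $\xi_i\eta_i\leq0$ for all $i$. Consequently,
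$$x*Ax=\sum_i\xi_i\eta_i\,(u^i*u^i)\leq0.$$
Hence $x=0$ and $\xi=0$.

$(b)\Rightarrow(a)$: This is immediate.

$(a)\Rightarrow(c)$: Let $u$ generate an extreme ray of $K$, and let $S$ be its support. If $z\in L$ is supported in $S$, then $u\pm\varepsilon z\in K$ for small $\varepsilon>0$, so $z$ is a multiple of $u$. Let $\Pi$ be the orthogonal projection onto $L$. We claim that $\Pi e^j$ vanishes on $S$ for every $j\notin S$.

Suppose that $y=\Pi e^j$ does not. For $x\in L$ we have $x^Ty=x_j$. Thus $y\in K^*$ and $u^Ty=0$. Since $u*y$ is nonzero and its entries sum to zero, it has a positive entry. So there is a diagonal matrix $D$ with positive diagonal such that $u^TDy>0$. Write $\langle a,b\rangle=a^TDb$, and define $T:L\to L$ by the familiar BFGS update of the identity,
$$Tx=x-\frac{\langle u,x\rangle}{\langle u,u\rangle}\,u+\frac{\langle y,x\rangle}{\langle y,u\rangle}\,y.$$
Then $Tu=y$, and
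$$\langle x,Tx\rangle=\Big(\langle x,x\rangle-\frac{\langle u,x\rangle^2}{\langle u,u\rangle}\Big)+\frac{\langle y,x\rangle^2}{\langle y,u\rangle}.$$
Both terms are nonnegative. The first vanishes only for multiples of $u$, and the second is positive for the nonzero multiples of $u$. So $x^TDTx>0$ for every nonzero $x\in L$. It follows that $A=T\Pi$ has range $L$ and is a $P_{\#}$-matrix. But $u$ is a nonzero solution of $\LCP(A,K,0)$, contrary to $(a)$. This proves the claim.

Since $\Pi$ is symmetric, the claim shows that $\Pi$ commutes with the coordinate projection onto $S$. That projection therefore maps $L$ into itself. Hence every vector of $L$ agrees on $S$ with a multiple of $u$.

Now let $u^1,\dots,u^k$ generate the distinct extreme rays of the polyhedral cone $K$, and let $S_1,\dots,S_k$ be their supports. If $S_i$ meets $S_l$, then $u^l$ agrees on $S_i$ with a positive multiple of $u^i$. So $S_i\subseteq S_l$, the vector $u^i$ is a multiple of $u^l$, and $i=l$. Thus the supports are disjoint. Let $L_0$ consist of the vectors of $L$ that vanish on all the $S_i$. Then $L=\spn\{u^1,\dots,u^k\}\oplus L_0$. Finally, $L_0\cap\R^n_+=\{0\}$, because the $u^i$ generate $K$.
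\end{proof}

Our last result shows that, for a suitable range, the $P_{\#}$-property puts no restriction at all on the complementarity problem over $K$.

\begin{pro}\label{universal}
For every $M\in\R^{k\times k}$ there is a $P_{\#}$-matrix $A$ of order $4k$ such that $K=G\R^k_+$ and $G^TAG=M$, where $G\xi=(\xi,\xi,0,0)$. Thus $\LCP(A,K,q)$ is equivalent to $\LCP(M,G^Tq)$.
\end{pro}
\begin{proof}
For $\xi,\eta\in\R^k$ put
$$F(\xi,\eta)=(\xi+\eta,\ \xi-\eta,\ \eta,\ -\eta),\qquad T_{\varepsilon}(\xi,\eta)=(\varepsilon M\xi-2\eta,\ \xi).$$
The map $F$ is injective and $T_{\varepsilon}$ is invertible. So $A_{\varepsilon}=FT_{\varepsilon}(F^TF)^{-1}F^T$ has range $R(F)$ and satisfies $A_{\varepsilon}F=FT_{\varepsilon}$. A vector $F(\xi,\eta)$ is nonnegative exactly when $\eta=0$ and $\xi\geq0$. Hence $K=G\R^k_+$.

For $x=F(\xi,\eta)$, the entries of $x*A_0x$ are
$$(\xi_i+\eta_i)(\xi_i-2\eta_i),\qquad-(\xi_i-\eta_i)(\xi_i+2\eta_i),\qquad\xi_i\eta_i,\qquad\xi_i\eta_i.$$
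For each $i$ these four numbers sum to zero. If none is positive, then all vanish, which forces $\xi_i=\eta_i=0$. So the largest entry of $x*A_0x$ is positive on the unit sphere of $R(F)$. By compactness the same holds for $A_{\varepsilon}$ when $\varepsilon>0$ is small, and then $A_{\varepsilon}$ is a $P_{\#}$-matrix. Since $G^TF(\xi,\eta)=2\xi$, we have $G^TA_{\varepsilon}G=2\varepsilon M$. Take $A=A_{\varepsilon}/(2\varepsilon)$ and use Remark \ref{gens}.
\end{proof}

For instance, $M=-I$ gives a $P_{\#}$-matrix for which $\LCP(A,K,q)$ has no feasible point when $q<0$.

\section{Concluding Remarks}
Theorems \ref{plem} and \ref{main} together extend all of Theorem \ref{classical} to singular $Z$-matrices with $K\neq\{0\}$. Karamardian matrices take the place of $Q$-matrices, $P_{\#}$-matrices that of $P$-matrices, and range monotonicity that of inverse nonnegativity. The equivalence between the Karamardian property and range monotonicity holds for $Z$-transformations on every proper cone. Outside the class of $Z$-matrices, weak diagonal dominance with nonnegative diagonal still gives unique solvability, while the $P_{\#}$-property does so for every matrix with a given range only in the cases listed in Theorem \ref{ranges}.

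Two problems are not resolved here. The first is to describe the $Z$-matrices that are not range monotone but have a Karamardian group inverse, as in Example \ref{noconverse}. The second is to decide which reducible general $H$-matrices, beyond those in Theorems \ref{main} and \ref{dom}, are Karamardian.

\end{document}
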